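# Sharp Bounds and a Bracket Criterion for Integrable Symmetries of Diffieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitesimal symmetries of order at most $\varpi$ of an analytic control system with $n$ states and $m\ge1$ independent controls. We show that, for an integrable symmetry, the iterates of the state have order at most $(m-1)\varpi$ and contain at most $n+\varpi m(m-1)/2$ independent functions. Both bounds are optimal, and the second improves a theorem of Kaminski and Ollivier. Integrability is decided by a rank test using $m$ iterations. The same results hold for sets of non commuting symmetries of order at most $\varpi$, and such a set is integrable iff each of its Lie brackets of length at most $m$ is. Finally, for every $m\ge2$, we give an integrable symmetry of a flat diffiety that is tame in no real analytic flat coordinates.

## Introduction

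A vector field $\delta$ commuting with the Cartan field of a diffiety need not have a flow. Kaminski and Ollivier [KO] call it *integrable* when the iterates $\delta^kx_i$ of the state functions have bounded order, and construct in that case a one parameter pseudogroup on a dense open set. They make the condition effective through the following bound [KO, th. 3.18]. If $\delta$ is integrable of order $\varpi\ge1$, for a system with $n$ states and $m$ controls, then the number of independent iterates is at most
$$\frac{n(n+1)}2\varpi+n-m .$$
Integrability is then expressed by partial differential equations involving that many iterations of $\delta$ [KO, cor. 3.19].

We prove that the exact maximum is
$$n+\frac{m(m-1)}2\varpi .$$
For $\varpi\ge1$ this is strictly smaller, except when $n=m$ and $\varpi=1$. We also find the exact maximal order of the iterates, $(m-1)\varpi$, and a test that needs only $m$ iterations, whatever $n$ and $\varpi$ are.

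Our main theorem applies to any set of symmetries of bounded order. Sums and brackets of integrable symmetries may fail to be integrable. For several fields, [KO, th. 6.1] treats the commuting case and shows that a non integrable bracket is an obstruction. We prove that the brackets of length at most $m$ are the only obstructions, and that this length cannot be reduced.

The link between flows and bounded iterates is older than [KO]. Tryhuk, Chrastinová and Dlouhý [TCD] characterize the generators of groups by the stabilization of a chain of modules of forms. In the statement given in [CT, lem. 2.2], this happens at an unspecified step. The subject goes back to Otterson and Svetlichny [OS] and to Chetverikov [Ch]. We could not consult these last two works, and claim no priority for the qualitative facts that a single integrable field has a flow and has order $0$ in suitable coordinates.

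In affine algebra, Belabbas [Be] recently proved that a finitely generated Lie algebra of locally finite derivations of a finitely generated commutative algebra of characteristic $0$ is finite dimensional; see also [CDR]. Our situation differs, since symmetries of order $0$ may already generate an infinite dimensional Lie algebra.

Our method is to regard a symmetry as a connection of rank $m$ over a skew field of pseudodifferential operators. Integrability then corresponds to regular singularity. Skew fields of operators are familiar from nonlinear transfer functions [Ha]. We borrow the saturation of lattices from Gérard and Levelt [GL], the reduction of nilpotent leading terms from Moser [Mo], and the idea of a rational growth rate from Katz [Ka]. Brackets are handled by a lexicographic argument modelled on Ufnarovskij's independence theorem [Uf].

Section 1 sets up the framework and section 2 deals with flows. Section 3 contains the main result, th. 3.4, and section 4 shows that its constants are optimal. Section 5 answers in the negative a question of [KO, subsec. 3.4]: whether every integrable symmetry of a flat diffiety becomes tame after a change of variables of sufficiently high order.

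## 1. Theoretical framework

### 1.1. Control systems and their symmetries

We consider a real analytic system
$$\dot x_i=f_i(t,x_1,\dots,x_n,\dot x_1,\dots,\dot x_m),\qquad m<i\le n,\tag{1.1}$$
with $1\le m\le n$. Any system $\dot x=f(t,x,u)$ with $m$ controls and $\operatorname{rank}\partial f/\partial u=m$ has this form locally. No accessibility assumption is made.

The associated diffiety has coordinates $t$, the $x_i$, and the $x_j^{(k)}$ for $j\le m$, $k\ge1$. Its Cartan field $\tau$ is the total time derivative. We work on a connected open set $\mathfrak X$ defined by conditions on finitely many coordinates. Functions are analytic and depend on finitely many coordinates. They form a domain, with fraction field $K$. The *order* $\operatorname{ord}F$ is the least $r\ge0$ such that $\partial F/\partial x_j^{(k)}=0$ for all $k>r$ and $j\le m$.

A *symmetry* is a vector field $\delta$ with $\delta t=0$ and $[\delta,\tau]=0$. Its order is $\max_i\operatorname{ord}\delta x_i$. A *state representation* on an open set $U$ is a family of functions $y_1,\dots,y_N$ that, together with $t$, defines an isomorphism of $U$ onto an open subset of the diffiety of a system of the form (1.1) in $y$.

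### 1.2. The linearized system at infinity

Let $\Omega$ be the $K$-vector space with basis the differentials of the coordinates other than $t$; we put $\mathrm dt=0$. Let $\Omega_r$ be spanned by the differentials of the coordinates of order at most $r$. The *rank* of a family of functions is the dimension of the span of their differentials. The field $\tau$ and the symmetries act on $\Omega$ by Lie derivation, and commute with $\mathrm d$. In particular, $\Omega$ is a left module over the ring of differential operators $K[\tau]$.

Let $E=K((\tau^{-1}))$ be the skew field of formal pseudodifferential operators $\sum_{k\le d}a_k\tau^k$, with its degree $\deg$. Let $R=K[[\tau^{-1}]]$. The elements of degree at most $r$ form $\tau^rR=R\tau^r$, and every nonzero left ideal of $R$ is of this form. The graded ring $\operatorname{gr}E=K[T,T^{-1}]$ is commutative. We set
$$M=E\otimes_{K[\tau]}\Omega,\qquad \Lambda=\sum_{j=1}^mR\,\mathrm dx_j\subset M,$$
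and use the same symbol for a form and for its image in $M$.

**Lemma 1.1.** *The elements $\mathrm dx_1,\dots,\mathrm dx_m$ form a basis of $M$ over $E$. For every $r\ge0$, the map $\Omega\to M$ sends $\Omega_r$ into $\tau^r\Lambda$ and induces an isomorphism $\Omega/\Omega_r\simeq M/\tau^r\Lambda$.*

*Proof.* Write $x^I=(x_1,\dots,x_m)$ and $x^{II}=(x_{m+1},\dots,x_n)$. The linearization of (1.1) reads
$$(\tau-A)\,\mathrm dx^{II}=(B+C\tau)\,\mathrm dx^I,$$
with matrices $A,B,C$ over $K$. These relations present the $K[\tau]$-module $\Omega$. Indeed, the module they present is spanned over $K$ by the $\mathrm dx_i$ and the $\tau^k\mathrm dx_j$, $j\le m$, $k\ge1$, and these map to a basis of $\Omega$.

Over $E$, the matrix $\tau-A$ has the inverse $\sum_{k\ge0}(\tau^{-1}A)^k\tau^{-1}$. So $\mathrm dx^I$ is a basis of $M$, and the entries of $\mathrm dx^{II}$ lie in $\Lambda$. Hence $\Omega_r$ maps into $\tau^r\Lambda$. The $\tau^k\mathrm dx_j$ with $j\le m$ and $k>r$ form a $K$-basis of both quotients. ∎

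For $\omega\in M$, let $\deg\omega$ be the greatest degree of its coordinates in this basis. The lemma gives
$$\operatorname{ord}F=\max(0,\deg\mathrm dF).\tag{1.2}$$

A *lattice* will be an $R$-module $\Gamma$ with $\Lambda\subset\Gamma\subset\tau^e\Lambda$ for some $e$. Since left ideals of $R$ are principal, $\Gamma$ is free of rank $m$. So each quotient $\tau^{r+1}\Gamma/\tau^r\Gamma$ has dimension $m$ over $K$.

A symmetry $\delta$ acts on $E$ coefficientwise, as a derivation that does not increase degrees. It acts on $M$ by
$$\delta(\alpha\omega)=\delta(\alpha)\,\omega+\alpha\,\delta\omega .\tag{1.3}$$
This action commutes with $\tau^{\pm1}$ and respects Lie brackets. If $\delta$ has order at most $\varpi$, then $\delta(\tau^r\Lambda)\subset\tau^{r+\varpi}\Lambda$.

## 2. Local automorphisms

### 2.1. Integrable sets of symmetries

Let $\Delta$ be a set of symmetries. A *word* of length $|w|=k$ is a product $w=\delta_1\cdots\delta_k$ of elements of $\Delta$; the empty word is allowed. The *brackets* of length $1$ are the elements of $\Delta$. Those of length $l>1$ are the $[\beta,\beta']$, where $\beta,\beta'$ are brackets whose lengths add up to $l$.

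**Definition 2.1.** Put
$$e_k=\max\{\operatorname{ord}wx_i:\ |w|\le k,\ 1\le i\le n\}\in\mathbb N\cup\{\infty\}.$$
The *iterated order* of $\Delta$ is $e(\Delta)=\sup_ke_k$. We say that $\Delta$ is *integrable* if $e(\Delta)<\infty$.

For $\Delta=\{\delta\}$, this is the notion of [KO].

### 2.2. Flows

The next proposition gives the meaning of this definition. It also shows that the flow exists at every point, and not only on a dense open set as in [KO, th. 2.12].

By a *local flow* of $\delta$ at $\eta$, we mean a family of diffiety morphisms $\Phi_s^\delta$, defined near $\eta$ for small $s$, with the following property. For each function $F$, the function $F\circ\Phi_s^\delta$ is analytic in $s$ and finitely many coordinates, and its Taylor series in $s$ is $\exp(s\delta)F$. Comparing Taylor series shows that $\Phi^\delta_s\circ\Phi^\delta_{s'}=\Phi^\delta_{s+s'}$ locally.

**Proposition 2.2.** *i) An integrable symmetry has a local flow at every point of $\mathfrak X$. A symmetry with a local flow at one point is integrable.*

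*ii) Let $\Delta$ consist of integrable symmetries. Then $e(\Delta)\le e$ iff all the functions $x_i\circ\Phi^{\delta_1}_{s_1}\circ\dots\circ\Phi^{\delta_l}_{s_l}$, with $\delta_h\in\Delta$, have order at most $e$ for small $s_1,\dots,s_l$.*

*Proof.* i) Let $e\ge1$ bound the orders of the $\delta^kx_i$. Define an analytic field $Z$ on the finite dimensional space of coordinates $\upsilon$ of order at most $e$: the function $Z\upsilon$ is $\delta\upsilon$, with all higher coordinates fixed at their values at $\eta$. If $F$ and $\delta F$ both have order at most $e$, then $ZF=\delta F$ near $\eta$. Hence $Z^kx_i=\delta^kx_i$ for all $k$. So $g_i=\exp(s\delta)x_i$ is a Lie series of $Z$, and it converges near $(0,\eta)$.

Define $\Phi_s$ by $t\circ\Phi_s=t$ and $x_i^{(k)}\circ\Phi_s=\tau^kg_i$ on the coordinates. The derivation $\partial_s-\delta$ kills these functions, hence every $F\circ\Phi_s$. So $F\circ\Phi_s$ has Taylor series $\exp(s\delta)F$. It follows that $\tau(F\circ\Phi_s)=(\tau F)\circ\Phi_s$, so $\Phi_s$ is a morphism.

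Conversely, a local flow bounds the orders of the $\delta^kx_i$ near a point, hence on $\mathfrak X$ by analyticity.

ii) The Taylor series of the composite function is $\exp(s_l\delta_l)\cdots\exp(s_1\delta_1)x_i$. As $l$ and the $\delta_h$ vary, the coefficients of these series are all the $wx_i$, up to nonzero constants. ∎

## 3. Bounds and criteria for integrability

Throughout this section, $\Delta$ is a nonempty set of symmetries of order at most $\varpi$. It may be infinite.

### 3.1. Saturation of the state lattice

Let $\Lambda_k$ be the $R$-module generated by the $w\,\mathrm dx_i$ with $|w|\le k$. Then $\Lambda_0=\Lambda$ and $\Lambda_k\subset\tau^{k\varpi}\Lambda$. By (1.3), $\Lambda_{k+1}$ is generated by $\Lambda_k$ and the $\delta\Lambda_k$, $\delta\in\Delta$. By (1.2), $e_k$ is the least $r$ with $\Lambda_k\subset\tau^r\Lambda$. Part i) of the next lemma adapts the argument of [GL].

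**Lemma 3.1.** *Assume that $\Delta$ is integrable, and let $\Gamma=\bigcup_k\Lambda_k$. Then:*

*i) $\Gamma=\Lambda_{m-1}$;*

*ii) $\dim_K\Gamma/\Lambda\le\varpi m(m-1)/2$.*

*Proof.* i) With $e=e(\Delta)$ we have $\Gamma\subset\tau^e\Lambda$, so $\Gamma$ is a lattice. Both $\Gamma$ and $\tau^{-1}\Gamma$ are stable under $\Delta$. Thus $\Delta$ acts additively on the $m$-dimensional space $V=\Gamma/\tau^{-1}\Gamma$.

Let $V_k$ be the image of $\Lambda_k$ in $V$. These subspaces exhaust $V$, and $V_{k+1}$ is spanned by $V_k$ and the $\delta V_k$. So $V_0\neq0$, and $V_{k+1}=V_k$ forces $V_k=V$. Therefore
$$\dim V_k\ge\min(k+1,m).$$
We can thus choose $\omega_h\in\Lambda_{h-1}$, $1\le h\le m$, whose images form a basis of $V$.

Let $\Gamma'=\Lambda+\sum_hR\omega_h\subset\Lambda_{m-1}$. Then $\Gamma=\Gamma'+\tau^{-1}\Gamma$. By iteration, $\Gamma=\Gamma'+\tau^{-e}\Gamma$. As $\tau^{-e}\Gamma\subset\Lambda$, we get $\Gamma=\Gamma'=\Lambda_{m-1}$.

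ii) We have $R\tau^{-(h-1)\varpi}\omega_h\subset\Lambda$. So $\Gamma/\Lambda$ is spanned over $K$ by the $\tau^{-j}\omega_h$ with $0\le j<(h-1)\varpi$. There are $\varpi m(m-1)/2$ of them. ∎

### 3.2. Growth of the order and Lie brackets

We first need a fact about matrices. Without the bound on the length, it follows from Jacobson's theorem on weakly closed sets [Ja, chap. II]. The proof combines the method of [Uf] with Lyndon words, and we claim no novelty for it.

**Lemma 3.2.** *Let $S$ be a set of $m\times m$ matrices over a field, having nonzero products of every length. Then some bracket of length at most $m$ of elements of $S$ is not nilpotent.*

*Proof.* Replace $S$ by a finite subset with the same span, and order it totally. Let it act on row vectors. The vectors killed by all sufficiently long words form a stable subspace, which is proper by hypothesis. Passing to the quotient, we may assume that the dimension is between $1$ and $m$, and that no nonzero vector is killed by all of $S$.

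To $v\ne0$ we attach an infinite word $W(v)$. Its first letter is the least $\sigma\in S$ with $v\sigma\neq0$, and it continues with $W(v\sigma)$. If $p$ is a prefix of $W(v)$, then
$$vp\ne0,\qquad vw=0\ \text{ for every word $w$ of length $|p|$ lexicographically smaller than $p$.}\tag{3.1}$$
Vectors with distinct words are linearly independent. Indeed, a long prefix of the smallest of these words kills all the vectors but one, and one concludes by induction.

So there are at most $m$ words $W(v)$. Their set is stable under deletion of the first letter. It therefore contains the periodic words $uuu\cdots$, where $u$ runs through the $l$ distinct rotations of some word of length $l\le m$. Take for $u$ the greatest rotation, and choose $v$ with $W(v)=uuu\cdots$.

The word $u$ is a Lyndon word for the reversed order of the letters. By [Re, th. 5.1], it has a bracketing $[u]$ whose expansion is $u$ plus an integer combination of smaller words of length $l$. Then $[u]^k$ is $u^k$ plus a combination of smaller words of length $kl$. By (3.1), $v[u]^k=vu^k\ne0$ for all $k$. ∎

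**Proposition 3.3.** *There is a rational number $\rho\ge0$, with denominator at most $m$, such that $e_k=\rho k+O(1)$. If $\rho>0$, then some bracket of $\Delta$ of length at most $m$ is not integrable.*

*Proof.* *Step 1. Choice of a basis.* For a basis $b=(b_1,\dots,b_m)$ of $M$ over $E$, write
$$\delta b_i=\sum_jA^\delta_{ij}b_j,\qquad a_{ij}=\max_{\delta\in\Delta}\deg A^\delta_{ij}\in\mathbb Z\cup\{-\infty\}.$$
The maximum exists because $\deg\delta b_i\le\deg b_i+\varpi$. Let $\rho(b)$ be the maximum of $0$ and of the means
$$(a_{i_1i_2}+a_{i_2i_3}+\dots+a_{i_li_1})/l$$
over all cycles of distinct indices. It is a nonnegative rational number with denominator at most $m$. So we may choose $b$ with $\rho:=\rho(b)$ minimal.

Let $c_i$ be the maximum of $\sum_{h=1}^l(a_{i_{h-1}i_h}-\rho)$ over all paths $i=i_0,i_1,\dots,i_l$, with $l\ge0$. It is finite, since removing a cycle from a path does not decrease the sum. By construction, $a_{ij}+c_j\le c_i+\rho$. Define
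$$\nu\Big(\sum_i\alpha_ib_i\Big)=\max_i(\deg\alpha_i+c_i).$$
The difference $\nu-\deg$ is bounded on $M\setminus\{0\}$. From (1.3) and $\rho\ge0$, we get $\nu(\delta\omega)\le\nu(\omega)+\rho$. Hence $e_k\le\rho k+O(1)$. This ends the proof if $\rho=0$, so we now assume $\rho>0$.

*Step 2. Symbols.* Let
$$G=\bigoplus_{c\in\mathbb Q}\{\nu\le c\}/\{\nu<c\}.$$
It is a free graded module of rank $m$ over the commutative domain $\operatorname{gr}E$. Each $\delta\in\Delta$ induces a map $\sigma_\delta:G\to G$ of degree $\rho$. This map is $\operatorname{gr}E$-linear: since $\rho>0$, the term $\delta(\alpha)\omega$ in (1.3) does not contribute to it.

We claim that the $\sigma_\delta$ have nonzero products of every length. If not, the graded submodules $G_0=G$, $G_{h+1}=\sum_\delta\sigma_\delta G_h$ decrease to $0$. Nonzero homogeneous elements of $\operatorname{gr}E$ are invertible. So graded submodules have homogeneous bases, and these bases can be extended, as for vector spaces. We obtain a homogeneous basis $g_1,\dots,g_m$ of $G$ with
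$$\sigma_\delta g_i\in\sum_{j>i}(\operatorname{gr}E)\,g_j\qquad(\delta\in\Delta).$$
Lift $g_i$ to $b_i'\in M$, and put $c_i'=\nu(b'_i)$. Leading terms cannot cancel, so
$$\nu\Big(\sum_i\alpha_ib_i'\Big)=\max_i(\deg\alpha_i+c'_i).$$
In particular, $b'$ is a basis of $M$. Its numbers $a'_{ij}$ satisfy $a'_{ij}+c'_j\le c'_i+\rho$, with strict inequality when $j\le i$. Every cycle contains a step from some $i$ to some $j\le i$, so its mean is less than $\rho$. Thus $\rho(b')<\rho$, against minimality. This proves the claim.

*Step 3. Lower bounds.* Fix $r$ such that all the $b_i$ lie in $\tau^r\Lambda$. Words commute with $\tau$, so $wb_i\in\tau^r\Lambda_{|w|}$ and
$$\deg wb_i\le r+e_{|w|}.\tag{3.2}$$
By the claim, for each $k$ there are a word $w$ of length $k$ and an index $i$ with $\nu(wb_i)=c_i+k\rho$. Hence $e_k\ge\rho k-O(1)$.

Now apply lem. 3.2 to the $\sigma_\delta$, over the fraction field of $\operatorname{gr}E$. It gives a bracket $\beta$ of $\Delta$, of length $l\le m$, whose induced map of degree $l\rho$ on $G$ is not nilpotent. So for each $k$ there is an $i$ with $\nu(\beta^kb_i)=c_i+kl\rho$. Inequality (3.2), applied to the set $\{\beta\}$, shows that $\beta$ is not integrable. ∎

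### 3.3. The main theorem

**Theorem 3.4.** *Let $\Delta$ be a set of symmetries of order at most $\varpi$ of the analytic system (1.1), and let $\kappa=(m-1)\varpi$. Let $\mathcal F$ be the family of functions $\tau^jwx_i$ with $0\le j\le\kappa$, $|w|<m$ and $1\le i\le n$. The following are equivalent.*

*a) The set $\Delta$ is integrable.*

*b) Every bracket of $\Delta$ of length at most $m$ is an integrable symmetry.*

*c) All the functions $wx_i$ have order at most $(m-1)\varpi$.*

*d) The family of all the functions $wx_i$ has rank at most $n+\varpi m(m-1)/2$.*

*e) The rank of $\mathcal F$ does not increase when one adds the functions $\tau^\kappa wx_i$ with $|w|=m$.*

*f) Near every point of a dense open set, there is a state representation, extracted from $\mathcal F$, in which all the elements of $\Delta$ have order $0$.*

*Proof.* a) ⇔ b). The powers of a bracket are integer combinations of words, so a) implies b). If a) fails, then $\rho>0$ in prop. 3.3, and b) fails.

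a) ⇔ c) ⇔ d). Assume a). Lem. 3.1 gives $\Gamma=\Lambda_{m-1}\subset\tau^\kappa\Lambda$, which is c). Let $\mathcal N\supset\Omega_0$ be the span of the $\mathrm d(wx_i)$ in $\Omega$. By lem. 1.1, $\mathcal N/\Omega_0$ embeds in $\Gamma/\Lambda$. As $\dim\Omega_0=n$, lem. 3.1 ii) gives d). Conversely, c) clearly implies a). So does d), because a finite dimensional subspace of $\Omega$ lies in some $\Omega_r$.

a) ⇔ e). For $r\ge\kappa$, let $P_r\subset\Omega$ be spanned by the $\mathrm d(\tau^jwx_i)$ with $0\le j\le r$ and $|w|<m$. We claim that
$$P_r\ \text{ is the preimage of }\ \tau^r\Lambda_{m-1}\ \text{ in }\Omega.\tag{3.3}$$
Clearly $P_r$ maps into $\tau^r\Lambda_{m-1}$. An element of $\tau^r\Lambda_{m-1}$ is a finite sum of terms $(\sum_{j\le r}a_j\tau^j)\,w\,\mathrm dx_i$, with $|w|<m$. The part with $j\ge0$ comes from $P_r$. The part with $j<0$ lies in $\Lambda_{m-1}\subset\tau^r\Lambda$. By lem. 1.1, the preimage of $\tau^r\Lambda$ is $\Omega_r$, which is contained in $P_r$. This proves (3.3).

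Taking $r=\kappa$, we see that e) means $\Lambda_m=\Lambda_{m-1}$. This equality makes the sequence $\Lambda_k$ stationary, so it implies a). It follows from a) by lem. 3.1.

a) ⇒ f). By (3.3) and lem. 3.1, $P_\kappa$ is stable under $\Delta$. By (3.3) and lem. 1.1,
$$P_{r+1}/P_r\simeq\tau^{r+1}\Gamma/\tau^r\Gamma$$
has dimension $m$ for $r\ge\kappa$. Moreover, $P_{r+1}$ is spanned by $P_r$ and $\tau P_r$.

Choose $y_1,\dots,y_N$ in $\mathcal F$, including all the $x_i$, whose differentials form a basis of $P_\kappa$. Number them so that $\mathrm d\dot y_1,\dots,\mathrm d\dot y_m$ give a basis of $P_{\kappa+1}/P_\kappa$. By induction on $h$, the $\mathrm dy_a$ and the $\mathrm dy_j^{(k)}$, with $j\le m$ and $1\le k\le h$, span $P_{\kappa+h}$. There are $N+mh$ of them, so they form a basis of it.

Let $\eta$ belong to the dense open set where $t,y,\dot y_1,\dots,\dot y_m$ are part of a local coordinate system. On a box around $\eta$ in such coordinates, the relations $\mathrm d\dot y_a\in P_{\kappa+1}$ and $\mathrm d(\delta y_a)\in P_\kappa$ give
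$$\dot y_a=h_a(t,y,\dot y_1,\dots,\dot y_m)\quad(a>m),\qquad \delta y_a=g_{\delta,a}(t,y)\quad(\delta\in\Delta,\ 1\le a\le N).$$
The first equations define a diffiety $\mathfrak Y$, and $y$ defines a local morphism $\phi:\mathfrak X\to\mathfrak Y$. By the independence just proved, $\phi$ followed by any finite dimensional coordinate projection is generically a submersion. So $\phi^*$ is injective on analytic germs at $\phi(\eta)$.

On $\mathfrak Y$, read the $x_i$ as components of $y$. The equations (1.1), and the expressions of the $y_a$ in terms of $t,x,\dot x,\dots$, hold after pullback by $\phi$. They therefore hold on $\mathfrak Y$ near $\phi(\eta)$. This means that $y\mapsto x$ defines a local inverse of $\phi$, which proves f).

f) ⇒ a). Locally, the $x_i$ have finite order in $y$, and the elements of $\Delta$ do not raise the order in $y$. So the $wx_i$ have bounded order on an open set, hence on $\mathfrak X$ by analyticity. ∎

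For $m=1$, we recover the fact that integrable symmetries have order $0$ [KO, th. 3.20]. For $\Delta=\{\delta\}$, condition d) replaces the bound of [KO, th. 3.18]. It also gives a smaller polynomial system of partial differential equations.

**Corollary 3.5.** *Let $\delta$ be a symmetry of order at most $\varpi$, and let $q=\varpi m(m-1)/2$. Then $\delta$ is integrable iff all minors of size $n+q+1$ vanish in the Jacobian matrix of the $\delta^kx_i$, $0\le k\le q+1$, with respect to the coordinates other than $t$.*

*Proof.* Necessity is d). Conversely, let $\mathcal N_k$ be spanned by the $\mathrm d(\delta^jx_i)$, $j\le k$. We have $\dim\mathcal N_0=n$ and $\dim\mathcal N_{q+1}\le n+q$. So $\mathcal N_{k+1}=\mathcal N_k$ for some $k\le q$. Then $\mathcal N_k$ is stable under $\delta$, and d) holds. ∎

**Corollary 3.6.** *Let $\mathfrak g$ be a Lie algebra generated by symmetries of order at most $\varpi$. If the brackets of length at most $m$ of the generators are integrable, then every element of $\mathfrak g$ is integrable, with iterated order at most $(m-1)\varpi$. Near a generic point, all of $\mathfrak g$ then has order $0$ in one state representation.*

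*Proof.* Powers of elements of $\mathfrak g$ are real linear combinations of words in the generators. Apply c) and f). ∎

With two controls, for instance, the pair $\{\delta_1,\delta_2\}$ is integrable iff $\delta_1$, $\delta_2$ and $[\delta_1,\delta_2]$ are. This is a converse to the obstruction of [KO, th. 6.1 ii)].

### 3.4. Smooth systems and several independent variables

**Proposition 3.7.** *Conditions a), b) and c) of th. 3.4 remain equivalent in the following two settings:*

*i) the system (1.1) and the symmetries are only $\mathcal C^\infty$;*

*ii) $\Delta$ is a set of analytic evolutionary fields of order at most $\varpi$ on the infinite jet space of maps $\mathbb R^p\to\mathbb R^m$, for any $p\ge1$.*

*Proof.* In both cases c) ⇒ a) ⇒ b) is clear, so we assume b).

i) Fix a point $\eta$ and replace each function by its Taylor series at $\eta$. Formal series in finitely many coordinates form a domain, and we take its fraction field as $K$. Lem. 1.1, lem. 3.1 and prop. 3.3 are algebraic, and apply unchanged. So $\partial(wx_i)/\partial x_j^{(k)}$ vanishes at $\eta$ for $k>(m-1)\varpi$. As $\eta$ is arbitrary, c) holds.

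ii) Here $\Omega$ is free on $\mathrm dx_1,\dots,\mathrm dx_m$ over the Ore domain $K[\tau_1,\dots,\tau_p]$ of total differential operators. Take for $E$ its skew field of fractions, with $\deg(\alpha^{-1}\beta)=\deg\beta-\deg\alpha$. Put $R=\{\deg\le0\}$ and $\tau=\tau_1$.

Then $\{\deg\le r\}=\tau^rR=R\tau^r$, and (1.2) holds. Each $\delta$ extends to a derivation of $E$ that does not increase degrees. The ring $\operatorname{gr}E$ is spanned by the homogeneous fractions in $K(T_1,\dots,T_p)$. It is a commutative domain whose nonzero homogeneous elements are invertible. The proofs of prop. 3.3 and of lem. 3.1 i) use nothing more, $V$ being now a vector space over $R/\tau^{-1}R$. They give a), and then c). ∎

## 4. Examples: the bounds are optimal

The bounds c) and d) are trivially attained if $m=1$ or $\varpi=0$. We assume $m\ge2$ and $\varpi\ge1$.

### 4.1. One symmetry of maximal rank and maximal iterated order

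Take first $n=m$. Let the $\mu_{i,j}$, $1\le i<m$, $1\le j\le\varpi$, be distinct powers of $2$. Define
$$\delta x_1=1,\qquad \delta x_{i+1}=\sum_{j=1}^{\varpi}\exp(\mu_{i,j}x_1)\,x_i^{(j)} .$$
Consider the sequences $J=(j_h,\dots,j_{i-1})$, with $1\le h<i\le m$ and entries in $\{1,\dots,\varpi\}$. We say that $J$ goes from $h$ to $i$. Put $|J|=\sum_lj_l$ and $\mu_J=\sum_l\mu_{l,j_l}$. The $\mu_J$ are positive and distinct.

Set $y_1=x_1$. We claim that, for $i\ge2$,
$$x_i=y_i+\sum_{J\text{ going to }i}\exp(\mu_Jx_1)\,Q_J,\qquad \delta y_i=\delta Q_J=0.\tag{4.1}$$
To pass from $i$ to $i+1$, put
$$Q_{(j)}=\frac{y_i^{(j)}}{\mu_{i,j}},\qquad Q_{(J,j)}=\frac{(\tau+\mu_J\dot x_1)^jQ_J}{\mu_J+\mu_{i,j}} .$$
These functions are killed by $\delta$, as $\delta\dot x_1=0$. Substituting (4.1) in the definition of $\delta x_{i+1}$ shows that $x_{i+1}$ and the new sum have the same image under $\delta$. We call their difference $y_{i+1}$, and the claim follows. The change from $x$ to $y$ is triangular, so the $y_h^{(l)}$ are independent.

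By (4.1), $\delta^kx_i=\sum_J\mu_J^k\exp(\mu_Jx_1)Q_J$ for $k\ge1$ and $i\ge2$. So $\delta$ is integrable. By Vandermonde's determinant, the span of the $\mathrm d(\delta^kx_i)$ contains all the $\mathrm dy_h$ and all the $\mathrm dQ_J$.

Order the $y_h^{(l)}$ first by $h$, then by $l$. If $J$ starts at $h$, then $Q_J$ is a nonzero constant multiple of $y_h^{(|J|)}$ plus a function of smaller derivatives. Moreover, $|J|$ takes all the values $1,\dots,(m-h)\varpi$. So the rank of the iterates is at least
$$\sum_{h=1}^m\big(1+(m-h)\varpi\big)=m+\frac{m(m-1)}2\varpi .$$
Taking $h=1$ shows that the iterated order is at least $(m-1)\varpi$. Both c) and d) are thus equalities.

By lem. 3.1, some $\delta^{m-1}x_i$ has order $(m-1)\varpi$, while earlier iterates have order at most $(m-2)\varpi$. So the test e) fails for this integrable symmetry if the length $m$ is replaced by $m-1$.

For $n>m$, add the equations $\dot x_{m+l}=\dot x_1^{\,l+1}$, with $\delta x_{m+l}=0$. The rank increases by $n-m$, and both bounds are attained again.

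### 4.2. Brackets of length $m$ are needed

Take $n=m$, with indices modulo $m$. Define $\delta_ix_{i+1}=x_i^{(\varpi)}$, and $\delta_ix_l=0$ for $l\ne i+1$. On the $\mathbb R[\tau]$-module with basis $x_1,\dots,x_m$, the field $\delta_i$ acts as $\tau^\varpi$ times an elementary matrix.

Any $m-1$ of these matrices are strictly triangular in a common ordering of the basis. A bracket of length less than $m$ omits some $\delta_i$. It is therefore nilpotent on this module, hence integrable. However,
$$(\delta_1\cdots\delta_m)^kx_1=x_1^{(km\varpi)},$$
so $\{\delta_1,\dots,\delta_m\}$ is not integrable.

## 5. An integrable symmetry that is never tame

*Flat coordinates* are a state representation $y_1,\dots,y_m$ with $N=m$, that is, with no equation. Following [KO, def. 3.22], a symmetry is *tame* in these coordinates if they split into blocks $Y_1,\dots,Y_s$ with the following property. For $y_a\in Y_j$, the function $G_a=\delta y_a$ does not involve the later blocks, and has order $0$ in $Y_j$. We allow the coordinates and the $G_a$ to depend on $t$.

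By th. 3.4 f), an integrable symmetry generically has order $0$ in some state representation. We show that this representation cannot always be taken flat, even if order $0$ is weakened to tameness. The proof pushes the leading term argument of Sluis [Sl] and Rouchon [Ro] one order further.

Let $X=(p,q)$, let $\langle\cdot,\cdot\rangle$ be the determinant on $\mathbb R^2$, and let $\mathsf J(p,q)=(-q,p)$. Consider the system
$$\dot z_1=\langle\dot X,\ddot X\rangle,\qquad \dot z_2=\langle\ddot X,X^{(3)}\rangle,\tag{5.1}$$
together with $m-2$ free variables $v=(v_3,\dots,v_m)$.

**Theorem 5.1.** *Let $m\ge2$. The system (5.1) is flat on a dense open set, and*
$$\delta X=\mathsf JX,\qquad\delta z_1=\delta z_2=0,\qquad \delta v=0$$
*defines an integrable symmetry. This symmetry is tame in no real analytic flat coordinates, of any order, on any nonempty open set.*

*Proof.* Rotations preserve the determinant, so $\delta$ is a symmetry. It has order $0$ for the state $(X,\dot X,\ddot X,z,v)$, so it is integrable.

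*Flatness.* Put
$$\theta_1=\tfrac12(z_1-\dot p\dot q)+\ddot pq,\qquad \theta_2=\tfrac12(\ddot p\ddot q-z_2)-p^{(3)}\dot q+p^{(4)}q .$$
Then (5.1) becomes $\dot\theta_1=p^{(3)}q$, $\dot\theta_2=p^{(5)}q$. Let $\lambda=p^{(5)}/p^{(3)}$ and $\theta=\theta_2-\lambda\theta_1$. Where $p^{(3)}\neq0$ and $\dot\lambda\ne0$, the system is equivalent to
$$\theta_1=-\dot\theta/\dot\lambda,\qquad\theta_2=\theta+\lambda\theta_1,\qquad q=\dot\theta_1/p^{(3)} .$$
So $(p,\theta,v)$ are flat coordinates there.

*Leading coefficients have a constant direction.* Suppose that $\delta$ is tame in flat coordinates $y$ on a connected open set. Since $\delta X\neq0$, the vector $X$ is not a function of $t$ alone. Let $Y$ be the last block on which $X$ depends, and let $r\ge0$ be the order of $X$ in $Y$. For $y_b\in Y$, put
$$\xi_b=\frac{\partial X}{\partial y_b^{(r)}},\qquad\zeta_b=\frac{\partial X}{\partial y_b^{(r-1)}}\quad(\zeta_b=0\text{ if }r=0).$$
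For $h\ge1$, the vector $X^{(h)}$ has order $h+r$ in $Y$, and
$$\frac{\partial X^{(h)}}{\partial y_b^{(h+r)}}=\xi_b,\qquad\frac{\partial X^{(h)}}{\partial y_b^{(h+r-1)}}=h\dot\xi_b+\zeta_b .\tag{5.2}$$
Fix $y_a\in Y$ with $\xi_a\ne0$, and let $k\in\{1,2\}$.

A variation $H$ of $X$ changes $\langle X^{(k)},X^{(k+1)}\rangle$, to first order, by $2(-1)^k\langle H,X^{(2k+1)}\rangle$ modulo total derivatives. By (5.1), this Lagrangian is the total derivative of $z_k$. So its Euler–Lagrange expression with respect to $y_a$ vanishes:
$$\sum_{l=0}^r(-\tau)^l\Big\langle\frac{\partial X}{\partial y_a^{(l)}},X^{(2k+1)}\Big\rangle=0 .$$
Expand by the Leibniz rule. All first arguments then have order at most $2r<2k+2r$ in $Y$. We obtain
$$\langle\xi_a,X^{(2k+r+1)}\rangle+\langle r\dot\xi_a-\zeta_a,X^{(2k+r)}\rangle+(\text{terms of order}<2k+2r\text{ in }Y)=0 .$$
Differentiate this identity with respect to $y_b^{(2k+2r+1)}$, and separately with respect to $y_a^{(2k+2r)}$. By (5.2),
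$$\langle\xi_a,\xi_b\rangle=0\quad(y_b\in Y),\qquad(2k+1)\langle\xi_a,\dot\xi_a\rangle+2\langle\xi_a,\zeta_a\rangle=0 .$$
Comparing $k=1$ with $k=2$ gives $\langle\xi_a,\dot\xi_a\rangle=0$. So the ratio of the components of $\xi_a$, taken with a nonzero denominator, is killed by $\tau$. In flat coordinates such a function is a real constant. Hence there is a nonzero $c\in\mathbb R^2$ such that every $\xi_b$, $y_b\in Y$, is a function times $c$.

*Contradiction.* Apply $\partial/\partial y_a^{(r)}$ to the identity
$$\mathsf JX=\delta X=\sum_{b,l}\tau^lG_b\,\frac{\partial X}{\partial y_b^{(l)}} .$$
The blocks after $Y$ do not occur in $X$. For $y_b$ in an earlier block, $\tau^lG_b$ does not involve $Y$. For $y_b\in Y$, only $l\le r$ occurs, and $\tau^lG_b$ has order at most $l$ in $Y$. Therefore
$$\mathsf J\xi_a=\delta\xi_a+\sum_{y_b\in Y}\frac{\partial G_b}{\partial y_a}\,\xi_b .$$
The right-hand side is proportional to $c$. So $c$ is a real eigenvector of $\mathsf J$, which is impossible. ∎

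The case of a single block belongs to the question of symmetry preserving flat outputs, raised by Martin, Murray and Rouchon [MMR] and studied by Respondek [Rs]. We claim no priority for that case.

## Conclusion

For symmetries of a given order, the number of controls governs integrability. It determines the maximal order of the iterates, the maximal number of new functions they produce, and the length of the words and brackets to be tested.

Two questions are not settled here. We do not bound the order of the integrable symmetries of a given diffiety, so we do not decide whether a nonzero one exists. Also, the obstruction in th. 5.1 uses real coordinates, and we do not know whether an example exists over $\mathbb C$.
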